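# The Privacy–Robustness–Communication–Accuracy Trade-off of Federated Learning from Once-Perturbed Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—A simple way to protect clients in federated learning is to randomize each record once and train only on the result. The accuracy that survives this step has not been characterized when communication is limited and some clients are Byzantine. We determine it up to constant factors in high dimension. Suppose the server receives $S$ reports, each $\epsilon$-locally private and at most $b$ bits long, of which up to $B$ are forged. Let $L=\log(S/(B+1))$ and $K=\sqrt{(\log S+\min\{\epsilon,b\})L}$. The smallest margin at which a linear classifier can be learned is of order $1/(KL)$. For networks with $r$ first-layer units, the minimax excess mean absolute error is of order $r/K$, up to an additive power of $(B+1)/S$. If the Byzantine clients are selected after the public randomness is revealed, the same results hold with $L$ in place of $\log S$. A distributionally robust algorithm attains these rates, and the lower bounds hold for every non-interactive protocol.

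**Index Terms**—Federated learning, local differential privacy, Byzantine robustness, distributionally robust optimization, minimax risk.

## I. Introduction

Records such as cellular traffic are sensitive and costly to transmit, and the devices that hold them may be compromised. Ma, Yang, and Jiao [1] address these difficulties together. Their clients add Gaussian noise to the inputs and train against a Wasserstein uncertainty set, while an asynchronous server limits the influence of Byzantine clients. They identify a trade-off among privacy, robustness, distributiveness (communication cost), and accuracy, and they examine it experimentally. Their theorem concerns convergence to a stationary point, so it does not say how accurate the predictor can be. Moreover, their Wasserstein radius stays above the noise level for every sample size.

Existing theory does not settle this trade-off. Sharp results with Byzantine clients mainly concern means, frequencies, and interactive gradient methods [2]–[4]. Prediction from once-perturbed data is harder, because a client must report before the relevant directions in feature space are known. Even without attacks, exponentially many clients can be necessary [5].

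We show that one quantity governs the trade-off. The server can recover the data distribution up to spatial frequencies of order

$$K=\sqrt{\big(\log S+\min\{\epsilon,b\}\big)\,\log\frac{S}{B+1}}.$$

The two factors have different origins. A large budget, or a large population in which some clients happen to measure the right direction, reveals each projection of the data through Gaussian blur of variance about $1/(\log S+\min\{\epsilon,b\})$. The fraction of forged reports then limits how much of this blur can be removed.

The paper makes three contributions.

- We give a distributionally robust algorithm that attains bandwidth $K$. It uses one bit per client whenever $\min\{\epsilon,b\}\le\log S$ and the adversary is oblivious.
- We prove matching lower bounds for linear regression, networks, and large-margin classification, against both oblivious and adaptive adversaries.
- We show that Byzantine clients change the exponent of the sample complexity. At $\epsilon=1$ with a small fraction $\beta$ of oblivious Byzantine clients, learning margin $\gamma$ takes
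$$\exp\Big(\Theta\big(\gamma^{-1/2}+\gamma^{-2}/\log^3(1/\beta)\big)\Big)$$
clients. Against an adaptive adversary, no number of clients suffices once $\gamma\le c/\log^2(1/\beta)$.

Section II reviews earlier work, and Section III defines the model. Section IV presents the algorithm and the main theorems. Section V discusses the trade-off, and Section VI concludes. The appendices contain the remaining proofs.

## II. Related Work

### A. Non-interactive Private Learning

Interactive locally private protocols learn convex models at polynomial rates [6]. Smith *et al.* [7] asked whether interaction is necessary. For convex Lipschitz generalized linear losses, Wang *et al.* [8] reach excess risk $\alpha$ without interaction using $d\exp(\tilde O(\alpha^{-3}))$ clients in dimension $d$.

The closest work is that of Dagan and Feldman [5]. They prove lower bounds of $\exp(\Omega(\alpha^{-0.19}))$ for a convex linear model and $\exp(\gamma^{-2/5+o(1)})$ for margin $\gamma$, with analogues for short messages. Their model has no Byzantine clients, and their argument places the number of queries and the query precision on the same exponential scale. Our subject is the joint dependence on $S$, $B$, $\epsilon$, and $b$, which requires separating these scales.

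### B. Byzantine Robustness

Cheu *et al.* [2] show that local privacy amplifies manipulation, and they distinguish the two adversaries used below. Acharya *et al.* [3] treat discrete distributions under privacy or communication limits. Allouah *et al.* [4] analyze privacy, robustness, and utility in interactive learning, and Ng *et al.* [9] study univariate means with contaminated batches. The rates in these works are polynomial.

### C. Distributionally Robust Optimization

Farokhi [10] proposed Wasserstein balls around locally private data, and [1] follows this approach. We instead control the projected Wasserstein distance [11], which suffices when the first layer of the predictor is narrow.

### D. Techniques

The algorithm uses the inverse Weierstrass transform, which Dufraiche *et al.* [12] apply to Gaussian-perturbed records. It also draws on private random-feature sketches [13], compression by rejection sampling [14], multivariate Jackson approximation [15], and the Dolph–Chebyshev window.

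The lower bounds hide moment-matched distributions in random directions [5], [16] and use the standard two-point contamination argument [17]. The swap of two coordinates in our classification instance is from [5]. The analytic tool is complex-time contractivity of the Ornstein–Uhlenbeck semigroup [18], whose mixed-norm form is studied in [19]. We prove the case we need for completeness and do not claim it as new.

## III. Problem Formulation

Each client holds one record $(x,y)\in\mathbb R^d\times\mathbb R$ with $\|x\|\le1$ and $|y|\le1$. Records are drawn independently from an unknown distribution $P$. The server proceeds once $S$ reports have arrived. The adversary chooses the responding clients before any randomness is drawn, and we number them $1,\dots,S$.

Logarithms are natural, and $c,C$ denote positive universal constants that may change between occurrences.

### A. Differential Privacy and Communication

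A protocol draws a public seed independent of the data. Given the seed, client $i$ passes its record through a channel $Q_i$ with values in a standard Borel space. For every seed, all records $\xi,\xi'$, and all events $E$, we require

$$Q_i(E\mid \xi)\le e^\epsilon Q_i(E\mid \xi')+\delta .$$

The channel has at most $2^b$ outputs, where $b\ge1$. Either $\epsilon$ or $b$, but not both, may be infinite. The server computes a predictor from the seed and the reports.

### B. Byzantine Clients

The adversary replaces up to $B$ reports by arbitrary elements of the report space. In choosing the replacements, it may use $P$, the seed, and all records and reports. An *oblivious* adversary selects the Byzantine clients independently of the seed and the records. An *adaptive* adversary selects them after seeing everything.

Lower bounds in this model also apply to any number of training rounds on the perturbed records, since a Byzantine client can train normally on a forged report.

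**Setting 1.** Put

$$\tau=\frac{B+1}{S},\qquad L=\log\frac1\tau,\qquad \kappa=\min\{\epsilon,b\},\qquad K=\sqrt{(m+\kappa)L},$$

where $m=\log S$ for the oblivious adversary and $m=L$ for the adaptive one. Thus $L\le m\le\log S$ and $L\le K$.

### C. Learning Tasks

For regression, the risk is the mean absolute error (MAE), $\mathcal R_P(h)=\mathbb E_P|h(x)-y|$. The excess risk over a class $\mathcal H$ is $\mathcal R_P(h)-\inf_{\mathcal H}\mathcal R_P$. We consider

$$\mathcal H_{\rm lin}=\{x\mapsto\langle w,x\rangle:\|w\|\le1\},$$

$$\mathcal H_r=\{x\mapsto f(Wx): W\in\mathbb R^{r\times d},\ \|W\|_{\rm op}\le1,\ f:\mathbb R^r\to[-1,1]\text{ is 1-Lipschitz}\}.$$

The second class describes normalized networks of any depth with $r$ first-layer units.

For classification, $y=\pm1$ and $\mathcal R_P(h)=P(yh(x)\le0)$. We say that $P$ has *margin* $\gamma$ if some $w$ with $\|w\|\le1$ satisfies $y\langle w,x\rangle\ge\gamma$ almost surely.

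## IV. Method

### A. Uncertainty Set

Encode a record as $z=(x,y,0)/\sqrt2$ for regression and as $z=(yx,0,0)$ for classification. Then $z$ lies in the unit ball of $\mathbb R^{d+2}$. Its last coordinate vanishes, so every linear form $\langle\xi,z\rangle$ with $\|\xi\|\le1$ equals $\langle w,z\rangle$ for a unit vector $w$. Set

$$\Omega=K/40,\qquad \Delta=\tau^{1/64},\qquad s^2=\max\{m,\kappa\}/24 .$$

**Definition 1** (Projected Wasserstein distance). Let

$$\mathrm W^{(r)}(P,P')=\sup|\mathbb E_Pf(Az)-\mathbb E_{P'}f(Az)|,$$

where $A$ has $r$ rows and $\|A\|_{\rm op}\le1$, and $f:\mathbb R^r\to\mathbb R$ is 1-Lipschitz.

**Definition 2** (Probe). A probe is a real finite trigonometric sum $\psi$ with frequencies in $[-\Omega,\Omega]$ and $\|\psi\|_\infty\le1$. For unit $w$, write $\Psi_P(w)=\mathbb E_P\psi(\langle w,z\rangle)$.

The server will compute an estimate $\hat\Psi$ of $\Psi_P$ and form the following set of record distributions:

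$$\mathcal P=\Big\{P':\sup_{\|w\|=1}|\Psi_{P'}(w)-\hat\Psi(w)|\le\Delta\Big\}.\tag{1}$$

**Proposition 1.** If $\psi(t)=\cos(\Omega t-\pi/4)$, then for all $P,P'\in\mathcal P$ and $r\ge1$,

$$\mathrm W^{(r)}(P,P')\le 2\pi r/\Omega+20(3\Delta)^{1/(r+1)} .$$

*Proof:* Let $D=\Psi_P-\Psi_{P'}$, and let $\chi$ be the difference of the two characteristic functions of $z$. Then $|\chi(\Omega w)|^2=D(w)^2+D(-w)^2$. Hence $|\chi|\le3\Delta$ on the ball of radius $\Omega$.

Fix $A$ and $f$ with $f(0)=0$. Clip $f(u)$ to the interval with endpoints $\pm(2-\|u\|)_+$. The result is 1-Lipschitz, is unchanged on the unit ball, is bounded by 1, and vanishes outside the ball of radius 2. Therefore $\|f\|_{L^1}\le(2\sqrt{2\pi e/r})^r$.

For $0<\Omega'\le\Omega$, let $a=\Omega'/\sqrt r$ and $v(\xi)=\cos(\pi\xi/a)\mathbf 1\{|\xi|\le a/2\}$. The probability density proportional to $|\hat v|^2$ has variance $\|v'\|_2^2/\|v\|_2^2=\pi^2/a^2$. Its characteristic function vanishes outside $[-a,a]$.

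Convolve $f$ with the product of $r$ such densities. This changes $f$ by at most $\pi r/\Omega'$ and confines its spectrum to $[-a,a]^r$, which lies in the ball of radius $\Omega'$. Fourier inversion gives

$$|\mathbb E_Pf(Az)-\mathbb E_{P'}f(Az)|\le\frac{2\pi r}{\Omega'}+3\Delta\Big(\frac{2a}{2\pi}\Big)^r\|f\|_{L^1}\le\frac{2\pi r}{\Omega'}+3\Delta\Big(\frac{3\Omega'}r\Big)^r .$$

Take $\Omega'=\min\{\Omega,(r/3)(3\Delta)^{-1/(r+1)}\}$. ∎

### B. Band-limited Private Reporting Algorithm

For a probe $\psi$, define

$$\psi_\sigma=\sum_{j\ge0}\frac{(-\sigma^2/2)^j}{j!}\psi^{(2j)}.$$

This operation multiplies the component of frequency $\omega$ by $e^{\sigma^2\omega^2/2}$. Bernstein's inequality gives $\|\psi^{(j)}\|_\infty\le\Omega^j$, and our parameters satisfy $\Omega^2/(2s^2)\le L/64$. Thus, for $0\le\sigma\le1/s$ and $N\sim\mathcal N(0,1)$,

$$\mathbb E\,\psi_\sigma(t+\sigma N)=\psi(t),\qquad\|\psi_\sigma\|_\infty\le1/\Delta,\qquad\|\psi_\sigma'\|_\infty\le\Omega/\Delta.\tag{2}$$

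Let $\bar\epsilon=\min\{\epsilon,1\}$, and let $\Lambda_w(g)=\exp(s\langle w,g\rangle-s^2\|w\|^2/2)$ be the density of $\mathcal N(sw,I)$ with respect to $\mathcal N(0,I)$.

**Algorithm 1** (Band-limited private reporting).

*Step 1.* For regression, use the probe of Proposition 1. For classification, use the probe constructed in Appendix B. The seed consists of independent standard Gaussian vectors in $\mathbb R^{d+2}$.

*Step 2a ($\kappa\le m$).* Client $i$ is assigned one vector $g_i$. It sends a sign $Y_i$ with conditional mean

$$\frac{\bar\epsilon\Delta}{3}\,\psi_{\|z_i\|/s}\big(\langle g_i,z_i\rangle/s\big).$$

The server gives more weight to clients whose vectors point toward $w$:

$$\hat\Psi(w)=\frac3{\bar\epsilon\Delta S}\sum_iY_i\bar\Lambda_w(g_i),\qquad\bar\Lambda_w(g)=\exp\big(\min\{s\langle w,g\rangle,m/8\}-s^2/2\big).$$

*Step 2b ($\kappa>m$).* Client $i$ is assigned $n=\lfloor e^{\kappa/2}\rfloor$ vectors $g_{i1},\dots,g_{in}$. It accepts each index $j$ independently with probability $\min\{1,e^{-\kappa/4}\Lambda_{z_i}(g_{ij})\}$. It selects the first accepted index, or index 1 if there is none. With probability $e^{-\kappa/2}$ it replaces this selection by a uniform index, and it sends the result $Y_i$. The server computes

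$$\hat\Psi(w)=\frac1S\sum_i\psi_{1/s}\big(\langle w,g_{iY_i}\rangle/s\big).$$

*Step 3.* The server forms (1) and returns $\hat h\in\mathcal H$ minimizing $\sup_{P'\in\mathcal P}\mathcal R_{P'}(h)$ to within $\Delta$. For classification it uses $\mathcal H=\mathcal H_{\rm lin}$. If $\mathcal P$ is empty, it returns any member of $\mathcal H$.

### C. Minimax Analysis

**Assumption 1.** We have $\tau\le\tau_0$ for a sufficiently small universal constant $\tau_0$, and $\delta\le\tau/1000$.

**Assumption 2.** We have $\epsilon\ge\tau^{1/64}$ and $\max\{d+2,\kappa\}\le\sqrt S$.

Both theorems hold for either adversary, with the corresponding value of $m$.

**Theorem 1** (Achievability). Under Assumptions 1 and 2, Algorithm 1 is $(\epsilon,0)$-locally private and uses at most $b$ bits per client. The following hold for every $P$ and every attack.

(a) Its expected excess MAE over $\mathcal H_{\rm lin}$ is at most $C(1/K+\tau^{1/192})$.

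(b) Its expected excess MAE over $\mathcal H_r$ is at most $C(r/K+\tau^{1/(192r)})$.

(c) If $P$ has margin $C/(KL)$, its expected classification error is at most $0.1$.

The same bounds hold for independent, non-identically distributed records, with $P$ the average of the $S$ distributions.

**Theorem 2** (Converse). Under Assumption 1, for every protocol and each statement below, there are a distribution $P$ and an attack for which the statement holds.

(a) If $d\ge CK^2$ and the output lies in $\mathcal H_{\rm lin}$, the expected excess MAE is at least $c/K$.

(b) If $d\ge CK^2$ and $1\le r\le L$, the expected excess MAE over $\mathcal H_r$ is at least $cr/K$.

(c) If $d\ge CK^2L^3$, then $P$ has margin $c/(KL)$ and the expected classification error is at least $0.4$.

In (b) and (c) the output may be any measurable predictor. All three statements remain true if privacy is required only for the features.

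The margin bounds match wherever both theorems apply. The regression bounds match when $L\ge192\,r\log(K/r)$. They also match for every $r\le L$ when $K=O(L)$, because $e^{-L/(192r)}\le192r/L$.

The proof has four steps. First, Lemma 1 shows that $\mathcal P$ contains $P$ with high probability, which leads to Theorem 1 (Appendices A and B). Second, Lemma 2 bounds Hermite projections of vector-valued functions (Appendix C). This bound is the reason that $m$ and $\kappa$ enter through their sum. Third, Lemmas 3 and 4 use it to hide a moment-matched pair from all clients at once (Appendix D). Finally, three such pairs give Theorem 2 (Appendix E).

## V. Trade-off Analysis

Table I lists the main regimes, with $\beta=B/S$. The entries are orders of magnitude under the matching conditions above.

**Table I. Optimal accuracy**

| Regime | Excess MAE over $\mathcal H_r$ | Smallest learnable margin |
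|---|---|---|
| $\kappa\le\log S$, $B\le S^{0.99}$ | $r/\log S$ | $\log^{-2}S$ |
| $\kappa\le\log S$, $B\ge1$, oblivious | $r/\sqrt{\log S\,\log(1/\beta)}$ | $(\log S)^{-1/2}\log^{-3/2}(1/\beta)$ |
| $\kappa\le L$, $B\ge1$, adaptive | $r/\log(1/\beta)$ | $\log^{-2}(1/\beta)$ |
| $\kappa\ge m$ | $r/\sqrt{\kappa L}$ | $\kappa^{-1/2}L^{-3/2}$ |

### A. Privacy Budget and Distributiveness

Privacy and communication matter only through $\min\{\epsilon,b\}$, and they improve the order of the error only when both exceed $m$. Against an oblivious adversary with a fixed Byzantine fraction, doubling the population is worth a constant number of extra bits and units of privacy budget per client.

### B. Byzantine Robustness

Up to $S^{0.99}$ Byzantine clients cost only a constant factor in accuracy. A fixed fraction costs much more.

Take $\epsilon=1$, $\delta=0$, and $B=\lfloor\beta S\rfloor$ with $\beta\le\tau_0/2$, so that $L\asymp\min\{\log S,\log(1/\beta)\}$. Let $S^*$ be the number of clients needed against the oblivious adversary. For small $\gamma$ and $\gamma^{-3}\le d\le\exp(\gamma^{-1/2})$, solving $KL\asymp1/\gamma$ gives

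$$\log S^*\asymp\frac1{\sqrt\gamma}+\frac1{\gamma^2\log^3(1/\beta)} .$$

Similarly, consider a small excess MAE $\alpha$ over $\mathcal H_{\rm lin}$, with $\alpha\ge C\beta^{1/192}$ and $\alpha^{-3}\le d\le e^{1/\alpha}$. Solving $K\asymp1/\alpha$ gives

$$\log S^*\asymp\frac1\alpha+\frac1{\alpha^2\log(1/\beta)} .$$

Against the adaptive adversary, $K=O(\log(1/\beta))$ however large $S$ is. It is therefore valuable to fix the participants before drawing the seed.

### C. Gaussian Input Perturbation

Step 2b is a compressed form of Gaussian input perturbation, so that mechanism is optimal for large budgets. For small budgets it is not.

**Proposition 2.** Suppose that $\tau\le\tau_0$ and each client reports $(x+\sigma Z,y)$, with independent $Z\sim\mathcal N(0,I)$ and $\sigma\ge1$. Against the oblivious adversary, every rule with output in $\mathcal H_{\rm lin}$ has worst-case expected excess MAE at least $c\log L/L$.

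The proof is in Appendix E. For fixed $\beta$ and $S\to\infty$, Gaussian perturbation thus leaves an error of at least $c\log\log(1/\beta)/\log(1/\beta)$. The one-bit reports of Step 2a reduce it to a power of $\beta$.

## VI. Conclusion

The accuracy of federated prediction from once-perturbed records is governed by the bandwidth $K$, which accounts jointly for privacy, communication, participation, and Byzantine corruption. A distributionally robust algorithm reaches this bandwidth, and no non-interactive protocol improves on it by more than a constant factor.

The results are statistical: the constants are not optimized, and we do not claim that Step 3 is computationally efficient. The exact additive term in the regression bounds remains open. Protocols that query raw data adaptively, or that encode several records jointly, lie outside the model.

## Appendix A. Estimating the Probe

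**Lemma 1.** Under Assumptions 1 and 2, Step 2 meets the privacy and communication constraints, and

$$\mathbb E\sup_{\|w\|=1}|\hat\Psi(w)-\Psi_P(w)|\le C\Delta^2 .$$

*Proof:* We use the following consequence of symmetrization and contraction [20]. If the pairs $(a_i,g_i)$ are independent, $|a_i|\le1$, $\mathbb E\|g_i\|^2\le V$, and $F$ is $\ell$-Lipschitz, then

$$\mathbb E\sup_{\|w\|=1}\Big|\frac1S\sum_i\big(a_iF(\langle w,g_i\rangle)-\mathbb E\,a_iF(\langle w,g_i\rangle)\big)\Big|\le\frac{2|F(0)|+4\ell\sqrt V}{\sqrt S}.\tag{3}$$

Identical distributions are not needed here or below.

*Case $\kappa\le m$.* By (2), the conditional mean of $Y_i$ has magnitude at most $\bar\epsilon/3$. Privacy follows from $(1+\bar\epsilon/3)/(1-\bar\epsilon/3)\le e^{\bar\epsilon}$.

For $g\sim\mathcal N(sw,I)$, the variable $\langle g,z\rangle/s$ has law $\mathcal N(\langle w,z\rangle,\|z\|^2/s^2)$. So by (2), the estimator would be unbiased without truncation and corruption. We bound three errors in $S^{-1}\sum_iY_i\bar\Lambda_w(g_i)$.

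1. Truncation changes the mean by at most
$$\mathbb E\big[\Lambda_w(g)e^{s\langle w,g\rangle-m/8}\big]=e^{3s^2/2-m/8}=e^{-m/16}\le\tau^{1/16}.$$
2. For the sampling error, apply (3) with $\ell\le se^{m/8}\le sS^{1/8}$ and $V=\sqrt S$. The bound is $C\sqrt{\log S}\,S^{-1/8}\le C\tau^{1/16}$.
3. A Byzantine set $\mathcal B$ changes the average by at most $2S^{-1}\sum_{i\in\mathcal B}\bar\Lambda_w(g_i)$. In the oblivious case, condition on $\mathcal B$. This expression has mean at most $2\tau$, and (3) with $a_i=\mathbf 1\{i\in\mathcal B\}$ bounds its uniform deviation by $C\tau^{1/16}$. In the adaptive case $m=L$, so $\bar\Lambda_w\le\tau^{-1/8}$ and the change is at most $2\tau^{7/8}$.

The total is at most $C\Delta^4$. Multiplying by $3/(\bar\epsilon\Delta)\le3\Delta^{-2}$ proves the claim.

*Case $\kappa>m$.* There are $n\le2^b$ outputs. Given the seed and the record, each has probability at least $e^{-\kappa/2}/n\ge e^{-\kappa}$. This proves privacy.

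Fix $z_i$ and put $A=e^{\kappa/4}$. Since $(\Lambda-A)_+\le\Lambda^2/A$,

$$M:=\mathbb E\min\{\Lambda_{z_i},A\}\ge1-e^{s^2}/A=1-e^{-5\kappa/24}.$$

The first accepted vector has density $\min\{\Lambda_{z_i},A\}/M$ with respect to $\mathcal N(0,I)$. Its law is therefore within $1-M$ of $\mathcal N(sz_i,I)$ in total variation. The probability that no index is accepted is $(1-M/A)^n\le A/(nM)\le4e^{-\kappa/4}$.

Including the random replacement, we can thus couple the uncorrupted vectors $g_{iY_i}$ with vectors $G_i\sim\mathcal N(sz_i,I)$, independently over $i$, so that each pair differs with probability at most $C\tau^{1/5}$.

By (2), the estimator computed from the $G_i$ is unbiased. Apply (3) with $\ell=\Omega/(s\Delta)\le\sqrt L/\Delta$ and $V=2\sqrt S$. Its expected uniform error is at most $C\sqrt L\,\tau^{1/4}/\Delta$. Coupling failures and forged reports add at most $C(\tau^{1/5}+\tau)/\Delta$. The sum is at most $C\Delta^2$. ∎

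## Appendix B. Proof of Theorem 1

By Lemma 1 and Markov's inequality, $P\in\mathcal P$ with probability at least $1-C\Delta$. Losses are at most 2, so the complementary event costs at most $C\Delta$. When $P\in\mathcal P$,

$$\mathcal R_P(\hat h)\le\sup_{P'\in\mathcal P}\mathcal R_{P'}(h)+\Delta\qquad\text{for every }h\in\mathcal H.\tag{4}$$

*Parts (a) and (b).* The loss $|f(Wx)-y|$ is a 2-Lipschitz function of $Az$, for a matrix $A$ with $r+1$ rows and $\|A\|_{\rm op}\le1$. Proposition 1 and (4) bound the excess risk by $C(r/K+\tau^{1/(64(r+2))})$, and $64(r+2)\le192r$. The same argument applies to $\mathcal H_{\rm lin}\subset\mathcal H_1$.

*Part (c).* Let $J=\lfloor\Omega/2\rfloor$, $a=L/(10K)\le1/10$, and $\gamma=4\cdot10^6/(KL)$. For small $\tau_0$ we have $J\ge K/100$ and $\gamma\le a/2$. With $T_J$ the Chebyshev polynomial, define

$$D(t)=T_J\Big(\frac{\cos(t-\gamma+a)}{\cos a}\Big).$$

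This trigonometric polynomial has three properties.

- On $[\gamma,1]$ the argument of $T_J$ lies in $[0,1]$, so $|D|\le1$.
- On $[\gamma-a,0]$ the argument is at least $1+\cos(a-\gamma)-\cos a\ge1+\gamma a/4$. Since $T_J(1+u)\ge1+J^2u$ for $u\ge0$, we get $D\ge10$.
- Since $1/\cos a\le\cosh2a$, everywhere $|D|\le e^{2Ja}\le e^{L/400}$.

Let $\chi$ be the $2\pi$-periodic function that equals 1 on $[-1,\gamma-a]$, equals 0 on $[\gamma,1]$, and is linear on the two remaining arcs. It is $1/a$-Lipschitz. By Jackson's theorem [21], a trigonometric polynomial of degree $J$ approximates it uniformly to within $C/(aJ)\le C'/L\le0.005$. Adding $0.005$ gives a polynomial $\chi_1$ with $\chi\le\chi_1\le\chi+0.01$.

The function $F=\chi_1+D^2/100$ is nonnegative and has degree at most $\Omega$. It is at least 1 on $[-1,0]$ and at most $0.02$ on $[\gamma,1]$, and $\|F\|_\infty\le2\tau^{-1/200}$. We use the probe $\psi=F/\|F\|_\infty$.

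Let $w^*$ attain margin $\gamma$, and suppose $P\in\mathcal P$. Every $P'\in\mathcal P$ then satisfies

$$P'(y\langle w^*,x\rangle\le0)\le\mathbb E_{P'}F(y\langle w^*,x\rangle)\le0.02+2\Delta\|F\|_\infty\le0.03 .$$

By (4), the expected error is at most $0.03+C\Delta\le0.1$. ∎

## Appendix C. Hermite Projections in a Mixed Norm

Let $X\sim\mathcal N(0,I_d)$. Write $H_\alpha(x)=\mathbb E(x+\mathrm iX)^\alpha$ for the Hermite polynomials, and $\mathsf J_j$ for the coordinatewise projection onto those of total degree $j$.

**Lemma 2.** Let $p\ge2$ and $q=p/(p-1)$. For $h:\mathbb R^d\to\mathbb C^n$, put $\|h\|_{p,q}=(\mathbb E\|h(X)\|_q^p)^{1/p}$. Whenever this is finite,

$$\|\mathsf J_jh\|_{p,q}\le p^{j/2}\|h\|_{p,q}.$$

*Proof:* By density, we may assume that $h=\sum_\alpha c_\alpha H_\alpha$ is a polynomial. For $\eta>0$ and $v\in\mathbb C^n$, set

$$\omega_l=(|v_l|^2+\eta)^{1/2},\qquad V=\sum_l\omega_l^q,\qquad N(v)=V^{p/q}.$$

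The function $N$ is smooth, and its derivatives have polynomial growth. Let $\mathcal Q(e)$ be its second derivative at $v$ in the direction $e$.

Write $e_l=(\xi_l+\mathrm i\chi_l)v_l/|v_l|$, with any unit phase when $v_l=0$, and put $\lambda_l=|v_l|/\omega_l\le1$. Differentiation gives

$$\frac{\mathcal Q(e)}{pV^{p/q-1}}=\sum_l\omega_l^{q-2}\big[(1+(q-2)\lambda_l^2)\xi_l^2+\chi_l^2\big]+\frac{p-q}V\Big(\sum_l\omega_l^{q-1}\lambda_l\xi_l\Big)^2 .$$

Drop the last term for a lower bound, and apply Cauchy–Schwarz to it for an upper bound:

$$\sum_l\omega_l^{q-2}[(q-1)\xi_l^2+\chi_l^2]\le\frac{\mathcal Q(e)}{pV^{p/q-1}}\le\sum_l\omega_l^{q-2}[(p-1)\xi_l^2+\chi_l^2].$$

Multiplying $e$ by $\mathrm i$ exchanges $\xi_l^2$ and $\chi_l^2$, and $(p-1)(q-1)=1$. Hence $\mathcal Q(\mathrm ie)\le(p-1)\mathcal Q(e)$. Since $\sqrt{\mathcal Q}$ is a real seminorm, every $\zeta\in\mathbb C$ with $|\zeta|=p^{-1/2}$ satisfies

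$$\mathcal Q(\zeta e)\le\big(|\mathrm{Re}\,\zeta|+\sqrt{p-1}\,|\mathrm{Im}\,\zeta|\big)^2\mathcal Q(e)\le\mathcal Q(e).\tag{5}$$

Let $G(v)=\sum_\alpha c_\alpha v^\alpha$, and let $X,X',U,U'$ be independent standard Gaussian vectors. For $\theta\in[0,1]$, define

$$\Gamma(\theta,x,u)=\mathbb E\,G\big(x+\mathrm i\sqrt{1-\theta}\,X'+\zeta(u+\mathrm i\sqrt\theta\,U')\big),$$

$$\Phi(\theta)=\mathbb E\,N\big(\Gamma(\theta,\sqrt{1-\theta}\,X,\sqrt\theta\,U)\big).$$

The polynomial $\Gamma$ satisfies $\partial_{u_l}\Gamma=\zeta\partial_{x_l}\Gamma$ and $(\partial_\theta-\frac12\nabla_x^2+\frac12\nabla_u^2)\Gamma=0$, where $\nabla^2$ is the Laplacian. Gaussian integration by parts, the chain rule, and (5) give

$$\Phi'(\theta)=\frac12\mathbb E\sum_{l=1}^d\big[\mathcal Q(\zeta\partial_{x_l}\Gamma)-\mathcal Q(\partial_{x_l}\Gamma)\big]\le0,$$

with $\mathcal Q$ evaluated at the point $\Gamma$.

Now $\Gamma(0,x,0)=h(x)$ and $\Gamma(1,0,u)=\sum_j\zeta^j\mathsf J_jh(u)$. Letting $\eta\to0$ in $\Phi(1)\le\Phi(0)$ yields $\|\sum_j\zeta^j\mathsf J_jh\|_{p,q}\le\|h\|_{p,q}$. Cauchy's formula on the circle $|\zeta|=p^{-1/2}$ completes the proof. ∎

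## Appendix D. Hiding a Pair of Distributions

Set

$$p=\frac{2(m+\kappa)}L\ge2,\qquad k=\lceil6L\rceil,\qquad\rho=\frac L{3K}\le\frac13 .$$

Then $\rho\sqrt p<1/2$ and $\rho/k\ge1/(21K)$.

A *matched pair* consists of two laws $\mu^\pm$ of $(t,y)$, where $t\in\mathbb R^r$, $\|t\|\le\rho$, and $y$ takes finitely many values. The two laws of $y$ must agree. Given each value of $y$, the two laws of $t$ must have the same moments up to total degree $k$.

For $U\in\mathbb R^{d\times r}$, let $P_U^\pm$ be the law of $(x,y)$, where $(t,y)\sim\mu^\pm$ and

$$x=\Pi\Big(\frac{Ut+\sqrt{1-\|t\|^2}\,Z}{2\sqrt d}\Big).$$

Here $Z\sim\mathcal N(0,I_d)$ is independent of $(t,y)$, and $\Pi$ is the projection onto the unit ball. We draw $U$ with independent standard Gaussian entries.

**Lemma 3.** For any channel $Q$ that meets the constraints, the quantity $D(U)=(\mathrm{TV}(QP_U^+,QP_U^-)-2\delta)_+$ satisfies $(\mathbb E D(U)^p)^{1/p}\le\tau^3$.

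*Proof:* By convexity of total variation and Minkowski's inequality, we may fix $y$. Write $Q_x=Q(\cdot\mid x,y)$.

There is a channel $Q'$ with $\mathrm{TV}(Q_x,Q'_x)\le\delta$ and $Q'_x\le\nu$ for all $x$, where the measure $\nu$ has mass at most $e^{\kappa+1}$. If $\kappa=b$, take $Q'=Q$ and counting measure. If $\kappa=\epsilon$, the measure $\min\{Q_x,e^\epsilon Q_0\}$ has mass at least $1-\delta$. Complete it to a probability measure with a multiple of $Q_0$, and take $\nu=(e^\epsilon+1)Q_0$. It remains to bound the total variation under $Q'$.

We may assume that the output space is finite and that every $\nu_l$ is positive. The general case follows by monotone convergence along increasing finite partitions that generate the σ-field. Define

$$h_l(v)=\nu_l^{-1/p}\,Q'_{\Pi(v/(2\sqrt d))}(l).$$

With $q=p/(p-1)$, we have $\|h(v)\|_q^q=\sum_lQ'(l)(Q'(l)/\nu_l)^{q-1}\le1$. Mehler's formula gives

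$$\mathbb E_Zh\big(Ut+\sqrt{1-\|t\|^2}\,Z\big)=\sum_{j\ge0}\|t\|^j(\mathsf J_jh)(Ut/\|t\|),$$

where only the constant term remains at $t=0$.

The $j$-th term is a polynomial of degree $j$ in $t$. Indeed, $\|t\|^{|\alpha|}H_\alpha(Ut/\|t\|)=\mathbb E_{U'}((U+\mathrm iU')t)^\alpha$ for an independent copy $U'$ of $U$. Since $Ut/\|t\|$ is standard Gaussian, Lemma 2 bounds the mixed norm of this term, as a function of $U$, by $(\rho\sqrt p)^j\le2^{-j}$.

Integrate against $\mu^+-\mu^-$. The terms with $j\le k$ cancel, so the resulting vector $e(U)$ satisfies $(\mathbb E\|e(U)\|_q^p)^{1/p}\le2^{1-k}$. By Hölder's inequality,

$$\mathrm{TV}(Q'P_U^+,Q'P_U^-)=\frac12\sum_l\nu_l^{1/p}|e_l(U)|\le\frac12e^{(\kappa+1)/p}\|e(U)\|_q .$$

Finally, $(\kappa+1)/p\le L/2$ and $e^{L/2}2^{-k}\le\tau^3$. ∎

This proof compares only records with the same label, so it requires no privacy for $y$.

Call $U$ *good* if its singular values lie in $[0.9\sqrt d,1.1\sqrt d]$. Since $\mathbb E\|U^\top U/d-I\|_F^2=r(r+1)/d$, this has probability at least $0.99$ when $d\ge Cr^2$.

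**Lemma 4.** Let $d\ge Cr^2$. For each good $U$, let $\tilde P_U^\pm$ be within $\tau/1000$ of $P_U^\pm$ in total variation. For every protocol, there are a good $U$ and two attacks such that the server's views under $\tilde P_U^+$ and $\tilde P_U^-$ are within $0.04$ in total variation.

*Proof:* Given a good $U$ and the seed, let $Q_i^\pm$ be the two laws of the uncorrupted report of client $i$, and let $\theta_i$ be their total variation distance. Then $\theta_i\le D_i+\tau/250$, with $D_i$ as in Lemma 3.

If $\theta_i\le\beta_i\le1$, the measure $(1-\beta_i)\max\{Q_i^+,Q_i^-\}$ has mass $(1-\beta_i)(1+\theta_i)\le1$. Completing it to a probability measure shows that there are laws $A_i^\pm$ with

$$(1-\beta_i)Q_i^++\beta_iA_i^+=(1-\beta_i)Q_i^-+\beta_iA_i^- .\tag{6}$$

The adversary marks each client $i$ independently with probability $\beta_i$, and marked clients sample their reports from $A_i^\pm$. If more than $B$ clients are marked, it corrupts nobody. Without this last rule, (6) would make the two views identical in law.

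*Oblivious case.* Take $\beta_i=\tau/100$. The expected number of marks is $(B+1)/100$, so more than $B$ marks occur with probability at most $0.01$. Lemma 3 and Markov's inequality give

$$\Pr\big(\max_iD_i>\tau^2\big)\le S\tau^p\le Se^{-2m}=1/S\le\tau .$$

On this event, let marked clients behave normally. Outside it, $\theta_i\le\tau^2+\tau/250\le\beta_i$ for all $i$, so (6) applies.

*Adaptive case.* Take $\beta_i=\theta_i$. Lemma 3 gives

$$\mathbb E\Big[\mathbf 1\{U\text{ good}\}\sum_i\beta_i\Big]\le S(\tau^3+\tau/250)\le\frac{B+1}{100}.$$

Thus the probability that $U$ is good and more than $B$ clients are marked is at most $0.01$.

In both cases, the distance between the views, multiplied by $\mathbf 1\{U\text{ good}\}$, has expectation at most $0.02+\tau\le0.03$. Some good $U$ therefore has distance at most $0.04$. ∎

## Appendix E. Proofs of Theorem 2 and Proposition 2

Fix the matrix and the attacks of Lemma 4. We take $\tilde P_U^\pm=P_U^\pm$ except in part (c). For nonnegative functions $e^\pm$ of the output, integrating against the common part of the two views gives

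$$e^++e^-\ge A\text{ everywhere}\quad\Longrightarrow\quad\max_\pm\mathbb E^\pm e^\pm(\hat h)\ge0.48A.\tag{7}$$

For good $U$ we have $\|Ut\|\le0.4\sqrt d$. Hence $\Pi$ moves its argument by at most $(\|Z\|-\sqrt d)_+/(2\sqrt d)$, whose mean is at most $1/(2\sqrt d)$. Every $W$ with $r$ rows and $\|W\|_{\rm op}\le1$ therefore satisfies

$$\mathbb E\big\|Wx-WUt/(2\sqrt d)\big\|\le\frac{\sqrt r+1}{2\sqrt d}\le\sqrt{r/d}.\tag{8}$$

The matrix $W_U=0.9\sqrt d\,(U^\top U)^{-1}U^\top$ has norm at most 1, and $W_UUt/(2\sqrt d)=0.45t$.

We also use a standard duality argument. Suppose that $|f(t_2)-f(t_1)|\le\eta\sup_I|f|$ for all polynomials $f$ of degree at most $k$, where $I$ is a compact interval. By the Hahn–Banach and Riesz theorems, this difference equals $\int f\,d\lambda$ for a signed measure $\lambda$ on $I$ of norm at most $\eta$ and total mass zero. Normalize $\delta_{t_1}+\lambda_+$ and $\delta_{t_2}+\lambda_-$. The resulting laws $\nu_1,\nu_2$ have equal moments up to degree $k$, and $\nu_j(\{t_j\})\ge1/(1+\eta/2)$.

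**Part (a).** Let $t_1=\rho/2$ and $t_2=t_1+\rho/(10k)$. On $I=[-\rho,\rho]$, Bernstein's inequality [21] states that $|f'(t)|\le k\sup_I|f|/\sqrt{\rho^2-t^2}$. So the duality argument applies with $\eta=1/8$, and $\nu_j(\{t_j\})\ge0.9$. Use these two laws, with the constant label $y=\rho/8$, as the matched pair.

Put $G_j(u)=\int|ut-y|\,d\nu_j(t)$ and $u_j=y/t_j\le1/4$. Then

$$G_j(u)-G_j(u_j)\ge(0.9t_j-0.1\rho)|u-u_j|\ge0.35\rho|u-u_j|,\qquad u_1-u_2\ge\frac1{24k}.\tag{9}$$

By (8), the risk of $w$ under the $j$-th distribution is within $d^{-1/2}$ of $G_j(\langle w,U\rangle/(2\sqrt d))$. Both values $u_j$ are attained with $\|w\|\le1$, since $\|U\|/(2\sqrt d)\ge0.45$. The two excess risks of any $w$ therefore sum to at least

$$\frac{0.35\rho}{24k}-\frac4{\sqrt d}\ge\frac cK .$$

Apply (7).

**Part (b).** Let $a=\rho r/(6k)\ge r/(126K)$. By a volume comparison, a maximal $a$-separated subset of the ball of radius $\rho$ in $\mathbb R^r$ has at least $(6k/r)^r$ points. Polynomials of degree at most $k$ form a space of dimension $\binom{k+r}r\le(2ek/r)^r$, which is smaller. Some nonzero signed measure on these points thus annihilates all such polynomials. Its normalized positive and negative parts $\nu_1,\nu_2$ have equal moments up to degree $k$, and their supports are at least $a$ apart.

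Under $\mu^+$, with equal probability draw either $t\sim\nu_1$ with $y=a/5$, or $t\sim\nu_2$ with $y=-a/5$. Obtain $\mu^-$ by negating the label. This is a matched pair. The two risks of any predictor sum to at least $2a/5$, because $|h-y|+|h+y|\ge2|y|$.

The 1-Lipschitz function

$$f(u)=\max\{-a/5,\ a/5-\operatorname{dist}(u,\,0.45\operatorname{supp}\nu_1)\}$$

satisfies $f(0.45t)=y$ under $\mu^+$. By (8), the predictor $\pm f(W_Ux)$ has risk at most $\sqrt{r/d}$ under $P_U^\pm$. Applying (7) to the risks shows that one of the expected excess risks is at least

$$0.48\cdot\frac{2a}5-\sqrt{\frac rd}\ge\frac{cr}K .$$

The condition $d\ge Cr^2$ of Lemma 4 holds because $r\le L\le K$.

**Part (c).** Let $g=\rho/(400k^2)\ge c/(KL)$. For a polynomial $f$ of degree at most $k$, let $M$ and $M_0$ be the maxima of $|f|$ on $[-g,\rho/2]$ and $[g,\rho/2]$. Markov's polynomial inequality [21] bounds $|f'|$ on the first interval by $2k^2M$ divided by its length, hence by $4k^2M/\rho$. So $f$ varies by at most $M/50$ on $[-g,g]$. It follows that $M\le M_0+M/50$ and $|f(-g)-f(g)|\le M_0/49$.

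Duality now gives laws $\nu_1,\nu_2$ with equal moments up to degree $k$, such that

$$\operatorname{supp}\nu_1\subset[g,\rho/2],\qquad\nu_1(\{g\})\ge\tfrac{98}{99},\qquad\nu_2(\{-g\})\ge\tfrac{98}{99}.$$

Take $r=2$ and a uniform sign $y$. Independently of $y$, draw $yt\sim\nu_1\otimes\nu_2$ under $\mu^+$ and $yt\sim\nu_2\otimes\nu_1$ under $\mu^-$. This is a matched pair.

With probability at least $0.97$, we have $t=y(g,-g)$ under $\mu^+$ and $t=-y(g,-g)$ under $\mu^-$. These two components differ only by negating the label. The errors of any classifier under $P_U^+$ and $P_U^-$ therefore sum to at least $0.97$.

Let $w^+$ and $w^-$ be the first and second rows of $W_U$. Before the projection $\Pi$, the quantity $y\langle w^\pm,x\rangle$ under $P_U^\pm$ is at least $0.45g$ plus a conditionally centered Gaussian of variance at most $1/(4d)$. The projection acts only if $\|Z\|>1.6\sqrt d$. Gaussian tail bounds give

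$$P_U^\pm\big(y\langle w^\pm,x\rangle<g/4\big)\le2e^{-cdg^2}\le\tau/1000$$

when $d\ge CK^2L^3$.

Let $\tilde P_U^\pm$ be $P_U^\pm$ conditioned on the complementary event. Each has margin $g/4$, and the two errors of any classifier still sum to at least $0.96$. Lemma 4 and (7) give an expected error of at least $0.46$ under one of them. ∎

**Proof of Proposition 2.** Let $k$ now be the least integer with $k!\ge(100/\tau)^2$, so that $k\le CL/\log L$. Use the laws $\nu_1,\nu_2$ of part (a) with this $k$ and $\rho=1$. Set $x=te_1$ and $y=1/8$.

We compare the two Gaussian mixtures through their moments, as in [22]. The density of $\mathcal N(t,\sigma^2)$ with respect to $\mathcal N(0,\sigma^2)$ at $v$ is $\sum_j(t/\sigma)^jH_j(v/\sigma)/j!$. By orthogonality and Cauchy–Schwarz, the two report laws are within

$$\Big(\sum_{j>k}\frac1{j!}\Big)^{1/2}\le\frac1{\sqrt{k!}}\le\frac\tau{100}$$

in total variation. The oblivious attack of Lemma 4 therefore brings the views within $0.02$. The risks of $w$ are exactly $G_j(w_1)$, so (9) and (7) give an expected excess risk of at least $c/k$. ∎
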